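# A short proof of the stability conditions for DC microgrids with a constant power load under distributed control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Su, Sun, Han, Hou and Guerrero considered ideal converters that feed one constant power load through resistive lines and communicate over a connected undirected graph. They showed that the equilibrium is small-signal stable if the load is below an explicit bound and the ratio of the two control gains is above an explicit threshold. We give a short proof of this theorem, with a sign misprint in the threshold corrected. The proof needs only the spectral theorem and the determinant of a rank-one update. Under the same load bound it yields a weaker gain condition, and a closed-form test under which the gains may be chosen freely. The criterion for a uniform delay is also proved directly.

## 1. Introduction

A constant power load (CPL) draws more current when its voltage falls. Near an operating point it therefore behaves as a negative resistance, which can destabilize a DC microgrid. Under consensus control, the Jacobian contains the inverse of an indefinite resistance matrix, so the usual energy argument does not apply.

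Liu et al. (2018) solved this problem for a single-bus microgrid with current sharing and voltage recovery. Their main result, Theorem 3, gives stability under a bound on the load and a bound on the gain ratio. It rests on their Theorems 1 and 2, which describe the current-sharing loop alone. The proofs use two theorems on products of Hermitian matrices, Schur complements, Cauchy interlacing, Weyl's inequalities, a rank-two determinant formula, the matrix-tree theorem and an optimized diagonal Lyapunov matrix. Later studies, such as Nahata, Turan & Ferrari-Trecate (2020) and Skaga, Sadabadi & Bergna-Diaz (2026), treat other models and controllers. We know of no second proof of the theorem.

The closest related work concerns rank-one perturbations. Simpson-Porco & Monshizadeh (2021) characterized the diagonal stability of a negative definite diagonal matrix plus a rank-one matrix. Their condition has the same form as the gain condition here, and they also construct a Lyapunov matrix. In our problem the diagonal part is singular. Bierkens & Ran (2014) studied rank-one perturbations of singular M-matrices. In the symmetric case they obtained a norm condition by estimating a scalar characteristic equation on the imaginary axis and following the eigenvalues by continuity.

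From Liu et al. we keep the reduction to a diagonal matrix plus a rank-one matrix. Like Bierkens and Ran, we then work with a scalar equation. Our two devices are classical: simultaneous diagonalization of quadratic forms (Horn & Johnson, 2012), and taking real parts after applying a multiplier (see Brockett & Willems, 1965). They lead to the following results.

- One choice of basis shows that, below the load bound, the current-sharing matrix is diagonalizable with one zero and $n-1$ positive eigenvalues (Theorem 1).
- One real-part estimate then proves the main theorem, under a weaker gain condition (Theorem 2).
- As supplements, we prove the converse of the load bound for the current-sharing matrix, a test for stability at all gains below that bound, and the uniform-delay criterion (Corollaries 1 and 2, Theorem 3).

Theorems 1 and 2, with the elementary Lemma 1, are the entire proof of the main result.

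Section 2 fixes the model and Section 3 contains the proofs. Section 4 works out two examples, and Section 5 concludes.

## 2. Control framework

### 2.1. Model and assumptions

The model is that of Liu et al. (2018). There are $n\ge2$ converters, treated as ideal voltage sources, with voltage vector $\mathbf u$ and current vector $\mathbf i$. Converter $i$ is joined to a common bus by a resistance $r_i$. The bus has voltage $u_L$ and supplies a CPL of power $P>0$. With $1_n$ the vector of ones,

$$\mathbf u=\operatorname{diag}\{r_i\}\,\mathbf i+u_L1_n,\qquad u_L\,1_n^T\mathbf i=P. \tag{1}$$

### 2.2. Communication graph

Let $L$ be the weighted Laplacian of the communication graph, which is undirected and connected. Let $k=[k_1\ \cdots\ k_n]^T$, with all $k_i>0$, give the desired proportions of the currents. Put

$$K=\operatorname{diag}\{1/k_i\},\qquad B=KLK.$$

The only fact about the graph that we use is that $B$ is symmetric positive semidefinite with kernel $\operatorname{span}(k)$.

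### 2.3. Controller and steady state

The control law is

$$\mathbf u=v_{ref}1_n-\operatorname{diag}\{c_i\}\,\mathbf i+\int\big(-b_1B\,\mathbf i+b_2(v_{ref}-u_L)\,g\big)\,dt. \tag{2}$$

Here $v_{ref}>0$ is the reference voltage, the $c_i$ are virtual resistances, and $b_1,b_2>0$ are gains. The vector $g\ne0$ of voltage-recovery weights has nonnegative entries. We assume $d_i=r_i+c_i>0$ and write $D=\operatorname{diag}\{d_i\}$.

At equilibrium the integrand in (2) vanishes. Multiplying it by $k^T$ gives $u_L=v_{ref}$, because $k^Tg>0$. Then $B\mathbf i=0$, so $\mathbf i$ is proportional to $k$.

## 3. Stability analysis

**Definition 1.** A square matrix is *positive stable* if all its eigenvalues have positive real part. It is *semi-positive stable* if none has negative real part.

**Lemma 1.** For a square matrix $M$ and vectors $x,y$, we have $\det(M+xy^T)=\det M+y^T\operatorname{adj}(M)\,x$. In particular,

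$$\det\big(\operatorname{diag}\{z_i\}+xy^T\big)=\prod_i z_i+\sum_i x_iy_i\prod_{l\ne i}z_l. \tag{3}$$

**Proof.** Expand by linearity in each column. Every term with two columns proportional to $x$ vanishes. ∎

The next lemma is needed only for delays. It is known (DeFazio & Muldoon, 2005; see also Kapica & Zawiski, 2023), and the Appendix gives a direct proof. We write $j=\sqrt{-1}$.

**Lemma 2.** Let $b>0$ and $|\theta|\le\pi$. All zeros of $z+be^{j\theta}e^{-z}$ have negative real part if and only if $b+|\theta|<\pi/2$.

### 3.1. Small-signal model

Define

$$r_L=-v_{ref}^2/P<0,\qquad A=D+r_L1_n1_n^T.$$

Linearizing the power balance in (1) gives $\Delta u_L=r_L1_n^T\Delta\mathbf i$. Eliminating $\mathbf u$ from (1) and (2) and differentiating then gives

$$A\,\frac{d\Delta\mathbf i}{dt}=-\big(b_1B+b_2r_Lg1_n^T\big)\Delta\mathbf i.$$

When $A$ is invertible, put

$$J_1=A^{-1}\big(b_1B+b_2r_Lg1_n^T\big),\qquad J_2=A^{-1}B. \tag{4}$$

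These are the matrices $J_1,J_2$ of Liu et al., who write $C+Z$ for $A$. Small-signal stability means that $J_1$ is positive stable. Their load bound is

$$P<P_{\sup}=\frac{v_{ref}^2\big(\sum_i k_i\big)^2}{\sum_i k_i^2(r_i+c_i)}. \tag{5}$$

Set $\kappa=k^TAk$. Since $\kappa=(k^TDk)(1-P_{\sup}/P)$, condition (5) says exactly that $\kappa<0$.

### 3.2. Stability without delay

**Theorem 1.** If (5) holds, then $A$ is invertible, and there is a real invertible matrix $V$ such that

$$V^{-1}J_2V=\operatorname{diag}\{\mu_1,\dots,\mu_{n-1},0\},\qquad \mu_1,\dots,\mu_{n-1}>0. \tag{6}$$

**Proof.** Since $\kappa\ne0$, the set $H=\{x\in\mathbb R^n:k^TAx=0\}$ is a hyperplane that does not contain $k$. Hence $B$ defines an inner product on $H$. By the spectral theorem, $H$ has a $B$-orthonormal basis $p_1,\dots,p_{n-1}$ in which the symmetric form $A$ is diagonal. Then $V=[p_1\ \cdots\ p_{n-1}\ k]$ is invertible, and

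$$V^TAV=\operatorname{diag}\{\sigma_1,\dots,\sigma_{n-1},\kappa\},\qquad V^TBV=\operatorname{diag}\{1,\dots,1,0\}. \tag{7}$$

Fix $i<n$, and choose $t$ so that the nonzero vector $x=p_i-tk$ satisfies $1_n^Tx=0$. Then

$$0<x^TDx=x^TAx=\sigma_i+t^2\kappa\le\sigma_i.$$

So $A$ is invertible, and $V^{-1}J_2V=(V^TAV)^{-1}(V^TBV)$ has the form (6) with $\mu_i=1/\sigma_i$. ∎

**Remark:** The vector $x$ is a circulating current. It does not pass through the load, so it meets only positive resistances.

Now let $V$ be any real matrix satisfying (6), and define

$$\alpha=r_LV^{-1}A^{-1}g,\qquad \beta=V^T1_n,\qquad w_i=\alpha_i\beta_i,\qquad N=\{i<n:w_i<0\}.$$

**Theorem 2 (main theorem).** Suppose that (5) holds. Then $w_n>0$, and $J_1$ is positive stable if

$$\sum_{i\in N}\frac{b_2|w_i|}{b_1\mu_i+b_2w_n}<1. \tag{8}$$

In particular, $J_1$ is positive stable if

$$b_1>\gamma_1b_2,\qquad \gamma_1=\sum_{i\in N}\frac{|w_i|}{\mu_i}. \tag{9}$$

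**Proof.** The last column of $V$ and the last row of $V^{-1}$ are right and left null vectors of $A^{-1}B$, and their product is 1. They are therefore $ck$ and $k^TA/(c\kappa)$ for some $c\ne0$. Since $r_L$ and $\kappa$ are both negative,

$$w_n=\frac{r_L\,(k^Tg)(1_n^Tk)}{\kappa}>0. \tag{10}$$

Thus (9) implies (8). Assume (8), put $m_i=b_1\mu_i>0$ and $h=b_2w_n>0$, and let $\operatorname{Re}s\ge0$. Because

$$V^{-1}J_1V=\operatorname{diag}\{m_1,\dots,m_{n-1},0\}+b_2\alpha\beta^T,$$

formula (3) gives

$$\det(sI+J_1)=(s+h)\prod_{i<n}(s+m_i)\cdot\Big[1+b_2\sum_{i<n}w_i\phi_i\Big],\qquad \phi_i=\frac{s}{(s+h)(s+m_i)}. \tag{11}$$

If $s=0$, then $\phi_i=0$. Otherwise $1/\phi_i=m_i+h+s+m_ih/s$ has real part at least $m_i+h$. In both cases

$$0\le\operatorname{Re}\phi_i\le\frac1{m_i+h}.$$

The bracket in (11) therefore has real part at least $1-\sum_{i\in N}b_2|w_i|/(m_i+h)$, which is positive by (8). The other factors are nonzero, so $-s$ is not an eigenvalue of $J_1$. ∎

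**Remark:** The statement with condition (9) is Theorem 3 of Liu et al. Their matrix $P_6$ is one admissible $V$, and (10) is their equation (61). Their formula (49) is printed with $w_i$ in place of $|w_i|$, which would make the gain condition vacuous. This is a misprint. Minimizing their bound (62) over its free parameters gives exactly (9), and their simulations use positive values of $\gamma_1$. Section 4B shows that the literal reading is false.

Condition (8) is strictly weaker than (9) whenever $\gamma_1>0$, since it still holds at and near $b_1=\gamma_1b_2$.

The main theorem is now proved. The basis (7) also gives the converse part of Theorem 1 of Liu et al. They assume $r_L+\max_i d_i<0$. This makes $\det A=\det D\cdot(1+r_L\sum_i1/d_i)$ negative, so the following corollary covers their setting.

**Corollary 1.** Suppose that $A$ is invertible and not positive definite. Then $J_2$ is semi-positive stable if and only if $P\le P_{\sup}$. It is semi-positive stable with an algebraically simple zero eigenvalue if and only if $P<P_{\sup}$.

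**Proof.** Theorem 1 covers $\kappa<0$.

If $\kappa>0$, then (7) still holds, since its derivation used only $\kappa\ne0$. By the hypothesis on $A$, some $\sigma_i$ is negative. Then $1/\sigma_i$ is a negative eigenvalue of $J_2$.

If $\kappa=0$, then $J_2$ is semi-positive stable by continuity as $P$ increases to $P_{\sup}$. Moreover $Ak$ is orthogonal to $\ker B$, so $Ak=Bx$ for some $x$. Then $J_2x=k$ and $J_2k=0$, so the zero eigenvalue is not simple. ∎

**Remark:** The strict inequality in Theorem 1 of Liu et al. is thus the right one if the zero eigenvalue is required to be simple.

The extra term $b_2w_n$ in (8) can remove the gain condition altogether.

**Corollary 2.** Suppose that (5) holds and that

$$\frac{(k^Tg)^2}{g^TD^{-1}g}+\frac{(k^T1_n)^2}{1_n^TD^{-1}1_n}\ \ge\ k^TDk. \tag{12}$$

Then $J_1$ is positive stable for all $b_1,b_2>0$ and every connected undirected communication graph.

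**Proof.** By (8), it suffices to show that $\sum_{i<n}|w_i|\le w_n$. Take $V$ from (7) and put $y=-\kappa>0$. Inverting the first identity in (7) gives

$$w_i=\frac{r_L(p_i^Tg)(p_i^T1_n)}{\sigma_i}\quad(i<n),\qquad S:=\sum_{i<n}\frac{p_ip_i^T}{\sigma_i}=A^{-1}+\frac{kk^T}{y}.$$

Let $\eta=1_n^TD^{-1}1_n$ and $\delta=k^TDk-(k^T1_n)^2/\eta$. Then $\delta\ge0$ by the Cauchy–Schwarz inequality, and (12) reads $\delta\,g^TD^{-1}g\le(k^Tg)^2$. The definition of $\kappa$ and the Sherman–Morrison formula give

$$|r_L|\eta-1=\frac{\eta(y+\delta)}{(k^T1_n)^2}>0,\qquad A^{-1}=D^{-1}-\frac{|r_L|\,D^{-1}1_n1_n^TD^{-1}}{|r_L|\eta-1}.$$

Hence $1_n^TA^{-1}1_n=-(k^T1_n)^2/(y+\delta)$ and $g^TA^{-1}g\le g^TD^{-1}g$. It follows that

$$1_n^TS1_n=\frac{\delta\,(k^T1_n)^2}{y(y+\delta)},\qquad \delta\,g^TSg\le\frac{(y+\delta)(k^Tg)^2}{y}.$$

By the Cauchy–Schwarz inequality and (10),

$$\Big(\sum_{i<n}|w_i|\Big)^2\le r_L^2\,(1_n^TS1_n)(g^TSg)\le\frac{r_L^2(k^T1_n)^2(k^Tg)^2}{y^2}=w_n^2.\qquad ∎$$

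### 3.3. Stability with a uniform delay

For a common delay $\tau>0$, the model of Liu et al. is $d\Delta\mathbf i(t)/dt=-J_1\Delta\mathbf i(t-\tau)$. The following is their Theorem 4.

**Theorem 3.** Let the eigenvalues of $J_1$ be $\Theta_ie^{j\theta_i}$, with $\Theta_i>0$ and $|\theta_i|\le\pi$. All zeros of $\det(sI+e^{-\tau s}J_1)$ have negative real part if and only if

$$\tau\Theta_i+|\theta_i|<\pi/2\qquad(i=1,\dots,n). \tag{13}$$

**Proof.** The determinant equals $\prod_i(s+\Theta_ie^{j\theta_i}e^{-\tau s})$. Apply Lemma 2 to each factor, with $z=\tau s$ and $b=\tau\Theta_i$. ∎

**Remark:** Under (5) and (8), every $|\theta_i|$ is less than $\pi/2$. The delay margin $\min_i(\pi/2-|\theta_i|)/\Theta_i$ is then positive.

## 4. Examples

Both examples concern the system without delay and can be checked by hand.

### A. A microgrid that is stable at all gains

The six-converter test system of Liu et al. has $v_{ref}=200$ V and

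$$D=\operatorname{diag}\{7,\,7,\,6,\,10.5,\,10.5,\,12\},\qquad k=[1\ 1\ 1\ 2\ 2\ 2]^T,\qquad g=[0\ 0\ 0\ 1\ 1\ 1]^T.$$

Here $k^TDk=152$ and $P_{\sup}\approx21.3$ kW. The left side of (12) is

$$\frac{36}{23/84}+\frac{81}{61/84}>243.$$

By Corollary 2, this system is small-signal stable for every $P<P_{\sup}$, all positive gains and every connected undirected graph. This explains their case b, which violates (9) but is stable in simulation.

### B. A microgrid that needs a gain condition

Let $L$ be the Laplacian of the path 1–2–3 with unit weights, and take

$$D=\operatorname{diag}\{1,\,1,\,1/900\},\quad k=[1\ 1\ 30]^T,\quad g=[1\ 0\ 0]^T,\quad r_L=-2,\quad b_1=1,\quad b_2=1000.$$

Then $\kappa=3-2\cdot32^2<0$, so (5) holds. We also have $r_L+\max_id_i<0$. Direct calculation gives

$$K^{-1}A(sI+J_1)K^{-1}=sI+L-2(sk+1000g)k^T,$$

$$\operatorname{adj}(sI+L)=\begin{bmatrix}s^2+3s+1&s+1&1\\ s+1&(s+1)^2&s+1\\ 1&s+1&s^2+3s+1\end{bmatrix}.$$

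By Lemma 1, $\det(sI+J_1)$ is a nonzero multiple of

$$\begin{aligned}&2s(902s^2+2767s+1024)+2000(s^2+4s+32)-s(s+1)(s+3)\\ &\qquad=1803s^3+7530s^2+10045s+64000.\end{aligned}$$

Since $7530\cdot10045<1803\cdot64000$, this cubic fails the Routh–Hurwitz test, and $J_1$ is not positive stable. The load bound alone therefore does not imply stability, and the sign correction in (9) is necessary.

## 5. Conclusions

The stability theorem of Liu et al. follows from two observations. First, circulating currents do not meet the negative resistance of the load, which fixes the signs of the current-sharing eigenvalues under (5). Second, the characteristic polynomial is a product of stable linear factors and a function whose real part, under (8), is positive on the closed right half-plane. This argument also gives the weaker gain condition (8) and the gain-free test (12). Both are sufficient conditions for small-signal stability under (5); we do not claim that they are necessary or that stability is global.

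## Appendix. Proof of Lemma 2

Suppose that $b+|\theta|<\pi/2$ and that $z=x+jy$ is a zero with $x\ge0$. Then $|y|\le|z|=be^{-x}\le b$, so $|\theta-y|<\pi/2$. Taking real parts gives $x=-be^{-x}\cos(\theta-y)<0$, a contradiction.

Conversely, suppose that $b+|\theta|\ge\pi/2$. By conjugation we may assume $\theta\le0$. With $\psi=\pi+\theta\in[0,\pi]$, the equation becomes $ze^z=be^{j\psi}$. If $\psi=0$, it has a positive real root. Otherwise consider the curve, familiar from the Lambert $W$ function,

$$z(\varphi)=\frac{\psi-\varphi}{\sin\varphi}\,e^{j\varphi},\qquad 0<\varphi\le\min\{\psi,\pi/2\}.$$

On this curve $\operatorname{Re}z\ge0$ and $\operatorname{Im}z=\psi-\varphi$. Hence $ze^z=\rho(\varphi)e^{j\psi}$, where $\rho=|z|e^{\operatorname{Re}z}$ is continuous. As $\varphi\to0$ we have $\rho\to\infty$, while at the other endpoint $\rho=\max\{\pi/2-|\theta|,0\}\le b$. So $\rho(\varphi)=b$ for some $\varphi$, which gives a zero with nonnegative real part. ∎
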